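# A Common Threshold for Convexity, Stability and Tractability in Cooperative Security Against Stochastic Contagion

Claude

*Autonomous unpublished manuscript*

## Abstract

Networked firms can be compromised through their own operations or through their partners. For risks that are transferred with certainty, Gopalakrishnan and Sankaranarayanan showed that the network-optimal security strategy is a minimum cut and that, under worst-case beliefs about outsiders, its cost can always be shared stably. They left stochastic transmission open. We study it in the independent cascade model. Continuous efforts reduce transmission rates by a Gordon–Loeb power law with exponent $\beta$, and coalitions expect no effort from outsiders. Let $\rho$ bound the total rate at which risk can enter any one firm. We prove that three properties share a single threshold $\beta^*(\rho)$.

If $\beta\le\beta^*(\rho)$, then on every network each firm's exact probability of compromise is jointly convex in all efforts, and an explicit allocation belongs to the core. For fixed rational $\beta$, a nearly optimal strategy and nearly stable cost shares can then be found in randomized polynomial time. If $\beta>\beta^*(\rho)$, some network has an empty core, and approximating the optimal strategy within some constant factor is NP-hard. We locate the threshold within a factor of two: it lies between $(1-\rho)/\rho$ and $2(1-\rho)/\rho$ for $\rho<1$, and is zero for $\rho\ge1$. With all-or-nothing protection, both negative conclusions hold for every $\rho>0$.

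## 1. Introduction and Related Literature

A security failure at one firm can harm firms that have never dealt with it. In the 2008–2009 salmonella outbreak in the United States, peanut ingredients from one processor led to recalls by many downstream manufacturers. Malware travels along chains of vendors in a similar way. Each step in such a chain is uncertain. A tainted batch may be caught at inspection, and stolen credentials may fail to work. Security spending lowers the chance of transmission but seldom removes it.

Because this spending benefits other firms, it is natural to plan it jointly and divide the bill. Gopalakrishnan and Sankaranarayanan (2022) developed a theory of such cooperation for risks that an unsecured firm passes on with certainty. They compute the optimal plan by a minimum cut. They also prove that the cost-sharing game under private information is submodular, so that some division of costs leaves no group of firms wishing to withdraw. Among their open problems, they single out cooperative security under stochastic propagation.

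The difficulty is that a firm's risk becomes a network reliability function. Protections placed along one path are substitutes, protections on parallel paths are complements, and a general network mixes the two. It is not clear that an optimal plan can be found, or that its cost can be shared stably.

We show that, in the worst case over networks, these two questions have the same answer (Theorem 2.1). The answer depends on the *exposure* $\rho$, the largest total rate at which risk can enter a firm, and on the exponent $\beta$ of the security technology. A smaller $\beta$ means that returns to effort diminish faster relative to the protection gained. Stable cost sharing is guaranteed exactly when the probabilities of compromise are guaranteed to be convex in efforts. The same boundary separates efficient approximation from NP-hardness. For the hyperbolic technology $\beta=1$, all three guarantees hold when $\rho\le1/2$ and fail when $\rho>2/3$. Cooperation can therefore break down well below the epidemic threshold $\rho=1$.

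The proof has two new ingredients. The first is an inequality for pivotal arcs in directed percolation (Theorem 3.2). It bounds the complementarity among all protections by a constant that does not depend on the size of the network. The second is a construction that turns any failure of convexity, however slight, into an empty core and a hard optimization problem (Lemmas 5.1 and 5.2).

### 1.1 Overview of Related Literature

**Interdependent Security.** The literature that began with Kunreuther and Heal (2003) is mostly non-cooperative. Acemoglu, Malekian and Ozdaglar (2016) study investments under multi-step contagion. They observe that their underinvestment results need costs that are sufficiently convex, together with restrictions on the network. Our condition is similar in spirit, but concerns joint convexity on arbitrary directed networks. Our technology is the first class of breach functions of Gordon and Loeb (2002), applied to transmission rates.

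**Optimal Control of Contagion.** Convex formulations have generally been obtained for a surrogate of the stochastic process. Preciado et al. (2014) optimize a mean-field decay rate, and Ogura and Preciado (2016) optimize an upper bound on the size of an SIR outbreak. Mai, La and Battou (2020) study a mean-field SIS model with $\beta=1$ and give convex relaxations that are exact under a condition on costs.

We work with the exact probabilities of the independent cascade model (Kempe, Kleinberg and Tardos 2003). Computing such probabilities is #P-hard in general (Valiant 1979). Feng, Fu and Guo (2026) recently showed how to approximate them for given transmission probabilities, and we use their algorithm as a subroutine. We know of no earlier size-independent condition for their joint convexity on general networks. Our hardness proof reduces from Max-Cut through two-state gadgets, a pattern familiar from Sly (2010).

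**Cost Sharing for Public Goods.** Charging agents in proportion to marginal benefits yields core allocations in convex public goods economies (Foley 1970; Kaneko 1977). The allocation in §4 applies this classical principle. What is new is that contagion has the required convexity up to a threshold, and that beyond it no allocation rule can guarantee stability.

## 2. A Stochastic Network Security Model

Let $N$ be a finite set of firms and $s$ an external source of risk. The network is a directed graph on $N\cup\{s\}$ with arc set $A$ and no arcs into $s$. We write $e^-$ and $e^+$ for the tail and head of an arc $e$, and $m=|A|$. An arc $(s,i)$ carries the intrinsic risk of firm $i$. An arc $(j,i)$ with $j\in N$ carries extrinsic risk from a partner.

**Security Actions.** Firm $e^+$ chooses an effort $y_e\in[0,1]$ at cost $\xi_ey_e$, where $\xi_e>0$. The number of *lapses* on $e$, meaning interactions that would let a threat through, is Poisson with mean
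$$\lambda_e(y_e)=\bar\lambda_e\,(1+\alpha_ey_e)^{-\beta},\qquad \bar\lambda_e>0,\quad\alpha_e\ge0,\quad\beta>0. \tag{1}$$
These numbers are independent across arcs. An arc with $\alpha_e=0$ is *unprotectable*, and we may take its effort to be zero.

An arc is *open* if it has at least one lapse. Firm $i$ is *compromised* if an open path leads from $s$ to $i$. This happens with probability $P_i(y)$ and causes a loss $L_i\ge0$. The network's expected cost is
$$U(y)=\sum_{e\in A}\xi_ey_e+\sum_{i\in N}L_iP_i(y).$$

**The Cost Sharing Game.** Following the worst-case convention of Gopalakrishnan and Sankaranarayanan (2022), a coalition expects no effort from outsiders. We take the baseline rates $\bar\lambda$ to be known. The cost of a coalition $S$ is then
$$c(S)=\min\Big\{\sum_{e}\xi_ey_e+\sum_{i\in S}L_iP_i(y)\ :\ y\in[0,1]^A,\ y_e=0\text{ if }e^+\notin S\Big\}.$$
Write $\phi(S)=\sum_{i\in S}\phi_i$. An allocation $\phi$ is in the *core* if $\phi(N)=c(N)$ and $\phi(S)\le c(S)$ for all $S\subseteq N$.

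**Exposure.** The exposure of a vector of rates $\lambda$ is $\max_i\sum_{e:e^+=i}\lambda_e$. Let $\mathcal I(\rho,\beta)$ be the class of instances with exponent $\beta$ whose baseline rates have exposure at most $\rho$. The size and shape of the network, the prices and the losses are unrestricted.

The following is our main result. All proofs are in the electronic companion.

**Theorem 2.1.** *There is a function $\beta^*$ with*
$$\frac{1-\rho}{\rho}\le\beta^*(\rho)\le\frac{2(1-\rho)}{\rho}\quad\text{for }0<\rho<1,\qquad\beta^*(\rho)=0\quad\text{for }\rho\ge1,$$
*such that the following hold for all $\rho,\beta>0$.*

*(i) Suppose $\beta\le\beta^*(\rho)$. In every instance of $\mathcal I(\rho,\beta)$, each $P_i$ is convex on $[0,1]^A$ and the core is nonempty. If $\beta$ is a fixed rational, then finding a network-optimal strategy on $\mathcal I(\rho,\beta)$ admits a fully polynomial randomized approximation scheme.*

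*(ii) Suppose $\beta>\beta^*(\rho)$. Some instance of $\mathcal I(\rho,\beta)$ has a nonconvex $P_i$ and an empty core. Further, there is $\varepsilon_0=\varepsilon_0(\rho,\beta)>0$ such that finding $y$ with $U(y)\le(1+\varepsilon_0)c(N)$ is NP-hard on $\mathcal I(\rho,\beta)$.*

In computational statements, the data $\bar\lambda,\alpha,\xi,L$ are rational numbers written in binary.

## 3. Convexity of Interdependent Risks

Call $r_e=\lambda_e^{-1/\beta}$ the *resistance* of arc $e$. By (1) it is affine in $y_e$, so we study convexity in $r$.

Fix a firm $t$. An arc is *pivotal* for $t$ if $t$ is not compromised, but would be after one more lapse on that arc. Let $\Pi$ be the random set of pivotal arcs. A lapse is a *bridge* if $t$ is compromised, but would not be without that lapse. Let $B$ be the random set of bridges. For $h\in\mathbb R^A$ and a lapse $x$ on arc $e$, put $h_x=h_e$.

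**Lemma 3.1.** *We have $\partial P_t/\partial\lambda_e=\Pr(e\in\Pi)$. Along any line in resistance space, with $h_e=(\log\lambda_e)'$, the second derivative of $P_t$ equals*
$$Q_\beta(\lambda,h)=\frac1\beta\,\mathbb E\sum_{e\in\Pi}\lambda_eh_e^2+\mathbb E\Big(\sum_{x\in B}h_x\Big)^2-\mathbb E\Big(\sum_{e\in\Pi}\lambda_eh_e\Big)^2. \tag{2}$$

The three terms reflect diminishing returns, protections in series and protections in parallel. Only the last works against convexity. The total rate of the pivotal arcs can be arbitrarily large in a given realization, so this term cannot be controlled realization by realization. It can be controlled in expectation.

Write $v\leadsto u$ if an open path, possibly empty, leads from $v$ to $u$.

**Theorem 3.2.** *For every network, firm $t$, vector of positive rates $\lambda$ and $h\in\mathbb R^A$,*
$$\mathbb E\Big(\sum_{e\in\Pi}\lambda_eh_e\Big)^2\le K\;\mathbb E\sum_{e\in\Pi}\lambda_eh_e^2 \tag{3}$$
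*holds with each of the following constants.*

*(i) $K=\rho+\rho^2+\dots+\rho^\ell$, if $\lambda$ has exposure at most $\rho$ and every simple path from $s$ has at most $\ell$ arcs. In particular, $K=\rho/(1-\rho)$ is valid on every network when $\rho<1$.*

*(ii) $K=2\chi(1+2\chi)$, where $\chi=\max_{u\in N}\sum_{f\in A}\lambda_f\Pr(f^+\leadsto u)$.*

Both exposure and $\chi$ can only fall as effort increases. Combining (2) and (3) therefore gives a test for a particular instance.

**Corollary 3.3.** *If $\beta K\le1$ for either constant of Theorem 3.2, evaluated at the baseline rates, then every $P_i$ is convex on $[0,1]^A$.*

Part (i) of Theorem 3.2 also applies to supply chains with few tiers and $\rho\ge1$. Part (ii) accommodates highly exposed hubs. It needs only a bound on the expected total rate of the arcs entering the firms that can reach a given firm.

We now define the threshold. Let $\beta^*(\rho)$ be the supremum of those $\beta>0$ for which $Q_\beta(\lambda,h)\ge0$ for all networks, all $t$, all $h$ and all positive $\lambda$ of exposure at most $\rho$. Set $\beta^*(\rho)=0$ if there is no such $\beta$. Since $Q_\beta$ is continuous and nonincreasing in $\beta$, the condition holds exactly when $0<\beta\le\beta^*(\rho)$.

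Theorem 3.2 gives $\beta^*(\rho)\ge(1-\rho)/\rho$ for $\rho<1$. Deep assembly networks show that this is tight up to a factor of two.

**Proposition 3.4.** *For $0<\rho<1$, $\beta^*(\rho)\le2(1-\rho)/\rho$.*

## 4. Security Cost Sharing Mechanisms

Let $y^*$ minimize $U$, and let $\pi_{ie}$ be the probability under $y^*$ that arc $e$ is pivotal for firm $i$. Define the *pivotal allocation* by
$$\phi_i=L_iP_i(y^*)+\sum_{e:\,y_e^*>0}\frac{L_i\pi_{ie}}{\sum_{j}L_j\pi_{je}}\;\xi_ey_e^*. \tag{4}$$
Each firm bears its own residual risk. It also pays for each protection in proportion to the expected harm that one more lapse there would cause it.

**Theorem 4.1.** *If every $P_i$ is convex, then the pivotal allocation is well defined and belongs to the core.*

A firm pays only for arcs upstream of it. Every payment can therefore be relayed backwards along existing links, so that money changes hands only between direct partners. The amounts depend on distant parameters, however, so this is weaker than the bilateral implementability of Gopalakrishnan and Sankaranarayanan (2022).

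The next result shows that the plan and its financing can be approximated together.

**Theorem 4.2.** *Fix a rational $\beta>0$. There is a randomized algorithm that takes $\varepsilon\in(0,1]$ and an instance in which every $P_i$ is convex, and runs in time polynomial in the input length and $1/\varepsilon$. It returns a strategy $y$ and shares $\sigma_{ie}\ge0$ with $\sum_i\sigma_{ie}=1$ for each $e$. With probability at least $3/4$, the allocation $\phi_i=L_iP_i(y)+\sum_e\sigma_{ie}\xi_ey_e$ satisfies*
$$\phi(S)\le c(S)+\varepsilon\,c(N)\qquad\text{for all }S\subseteq N.$$
*In particular, $U(y)=\phi(N)\le(1+\varepsilon)c(N)$.*

The error is relative to the optimal cost, so the guarantee remains meaningful for very rare and very large losses.

## 5. Instability and Intractability Above the Threshold

A nonconvex instance may well have a nonempty core. To prove the converse, we must amplify nonconvexity without raising exposure or changing the technology.

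A *switch* is an instance with distinguished firms $u$ and $t$, an arc $o=(s,u)$, and two $0$–$1$ strategies $y^0,y^1$, called its *states*, that satisfy the following conditions.

- **(S1)** $U(y^0)=U(y^1)=U_*$, and there is $\gamma>0$ with $U(y)\ge U_*+\gamma\min_{z\in\{0,1\}}\|y-y^z\|$ for all strategies $y$.
- **(S2)** $P_u$ depends only on $y_o$. Also $y^0_o=1$, $y^1_o=0$ and $P_u(y^0)<P_u(y^1)$.
- **(S3)** $P_t(y^1)<P_t(y^0)$.

A switch thus has exactly two optimal plans. One favors the upstream firm $u$ and the other favors the downstream firm $t$.

**Lemma 5.1.** *If $\beta>\beta^*(\rho)$, then $\mathcal I(\rho,\beta)$ contains a switch.*

Consider a small firm supplied by the downstream firm of one switch and the upstream firm of another. Protections of its two suppliers are complements, so this firm creates a reward for putting the two switches in opposite states. With three switches in a cycle, coalitions acting separately can collect more of these rewards than the whole network can.

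**Lemma 5.2.** *If $\mathcal I(\rho,\beta)$ contains a switch, then it contains an instance with an empty core. Moreover, for some $\varepsilon_0>0$, finding $y$ with $U(y)\le(1+\varepsilon_0)c(N)$ is NP-hard on $\mathcal I(\rho,\beta)$.*

The same construction applies to the binary actions of the deterministic model.

**Proposition 5.3.** *Suppose instead that $y_e\in\{0,1\}$, with $\lambda_e(0)=\bar\lambda_e$ and $\lambda_e(1)=0$. For every $\rho>0$, both conclusions of Lemma 5.2 hold on acyclic networks with exposure at most $\rho$.*

Thus the stability and tractability of the deterministic model do not carry over to stochastic transmission with the same actions. Theorem 2.1(i) recovers them when effort is divisible and its returns diminish fast enough.

## 6. Concluding Remarks

Under independent stochastic transmission and power-law technologies, a single threshold decides whether risk is always convex, whether security costs can always be shared stably, and whether optimal security is efficiently approximable or NP-hard to approximate. The condition $\rho(1+\beta)\le1$ is sufficient for the favorable outcome. Each firm can check its part of that condition from its own incoming rates.

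**Limitations.** First, although the three thresholds coincide exactly, we have located their common value only within a factor of two. We do not know whether the networks of Proposition 3.4 are the worst case. Second, the negative results concern worst-case networks, and particular networks above the threshold may still be stable, as Corollary 3.3 shows. Third, coalitions expect no effort from outsiders, so we do not address free riding under public information. Finally, correlated lapses are outside the model.

---

# Electronic Companion: Proofs and Technical Results

## EC.1 Convexity

Regard each lapse as a separate copy of its arc, and let $\omega$ be the resulting random multigraph. We use two standard Poisson identities, valid for bounded $g$ (Last and Penrose 2017):
$$\frac{\partial}{\partial\lambda_e}\mathbb E\,g(\omega)=\mathbb E\,[g(\omega+e)-g(\omega)], \tag{5}$$
$$\mathbb E\sum_{x\in\omega}g(x,\omega-x)=\sum_{f\in A}\lambda_f\,\mathbb E\,g(f,\omega). \tag{6}$$
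In (6), the Mecke identity, a lapse in the first argument of $g$ stands for its arc.

Let $C$ be the set of nodes reachable from $s$ in $\omega$. Let $D$ be the set of nodes from which $t$ is reachable, and for $v\in D$ let $d(v)$ be the length of a shortest open path from $v$ to $t$. Then $e\in\Pi$ if and only if $C\cap D=\emptyset$, $e^-\in C$ and $e^+\in D$.

**Proof of Lemma 3.1.** Let $I(\omega)$ indicate that $t$ is compromised. The first claim is (5) applied to $I$.

Now add new lapses on arcs $e$ and $f$, allowing $e=f$. Since $I$ is monotone, the second difference
$$I(\omega+e+f)-I(\omega+e)-I(\omega+f)+I(\omega)$$
equals $1$ if both new lapses are bridges of $\omega+e+f$, equals $-1$ if $e,f\in\Pi(\omega)$, and is zero otherwise. Applying (5) twice and (6) twice gives
$$\sum_{e,f}\lambda_e\lambda_fh_eh_f\frac{\partial^2P_t}{\partial\lambda_e\partial\lambda_f}=\mathbb E\sum_{x\ne x'\in B}h_xh_{x'}-\mathbb E\Big(\sum_{e\in\Pi}\lambda_eh_e\Big)^2,$$
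where the sum over $x,x'$ is over ordered pairs.

Along a line in resistance space, $\lambda_e'=\lambda_eh_e$ and $\lambda_e''=(1+1/\beta)\lambda_eh_e^2$. The chain rule therefore adds the term $(1+1/\beta)\,\mathbb E\sum_{e\in\Pi}\lambda_eh_e^2$. By (6), $\mathbb E\sum_{e\in\Pi}\lambda_eh_e^2=\mathbb E\sum_{x\in B}h_x^2$. Completing the square gives (2). $\square$

**Proof of Theorem 3.2.** For $w>0$, define
$$Z=\sum_{f\in\Pi}\lambda_fw^{d(f^+)},\qquad F_e=\mathbf 1\{e\in\Pi\}\,w^{-d(e^+)}.$$
By Cauchy–Schwarz, $(\sum_{e\in\Pi}\lambda_eh_e)^2\le\sum_e\lambda_eh_e^2F_eZ$. It therefore suffices to find $w$ such that, for every arc $e$,
$$\mathbb E[F_eZ]\le K\Pr(e\in\Pi). \tag{7}$$

Fix $e$, and order the simple paths from $e^+$ to $t$ by nondecreasing length. When $e\in\Pi$, let $R$ be the first open path in this order. Its nodes have distances $0,1,\dots,d(e^+)$.

*Part (i).* Take $w=1/\rho$, and let
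$$Z'=\sum_{f:\ f^+\in D,\ f^-\notin C}\lambda_fw^{d(f^+)}.$$
Suppose $e\in\Pi$. Every arc with its head in $D$ contributes to exactly one of $Z$ and $Z'$. The exposure bound thus gives
$$Z+Z'\le\sum_{v\in D}w^{d(v)-1}. \tag{8}$$

We split the right side into nodes on $R$ and nodes off $R$. A simple open path from $s$ to $e^-$, followed by $e$ and $R$, is simple because $C\cap D=\emptyset$. Hence $d(e^+)+1\le\ell$, and
$$F_e\sum_{v\in R}w^{d(v)-1}=\rho+\dots+\rho^{d(e^+)+1}\le K. \tag{9}$$

For each node $v\in D\setminus R$, let $x_v$ be the first lapse on a shortest open path from $v$ to $t$. These lapses are distinct, since their tails are distinct. Deleting $x_v$ leaves three things unchanged:

- the set $C$, because $v\notin C$;
- the path $R$, and hence the event $e\in\Pi$ and the value of $F_e$, because $v\notin R$;
- the distance $d(v)-1$ from the head of $x_v$ to $t$.

Put $g(f,\omega)=F_e\,\mathbf 1\{f^+\in D,\ f^-\notin C\}\,w^{d(f^+)}$, with all quantities evaluated in $\omega$. The three observations show that $g(x_v,\omega-x_v)=F_e(\omega)\,w^{d(v)-1}$. Since $g\ge0$, identity (6) gives
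$$\mathbb E\Big[F_e\sum_{v\in D\setminus R}w^{d(v)-1}\Big]\le\mathbb E\sum_{x\in\omega}g(x,\omega-x)=\mathbb E[F_eZ']. \tag{10}$$

Multiply (8) by $F_e$, take expectations, and apply (9) and (10):
$$\mathbb E[F_eZ]+\mathbb E[F_eZ']\le K\Pr(e\in\Pi)+\mathbb E[F_eZ'].$$
All terms are finite, so (7) follows.

*Part (ii).* We use two inequalities for product measures (Grimmett 1999, Chapter 2). By Harris's inequality, conditioning on a decreasing event cannot raise the mean of an increasing function. By the van den Berg–Kesten inequality, the probability that increasing events occur on disjoint sets of open arcs is at most the product of their probabilities.

Take $w=1+\epsilon$ with $\epsilon=1/(2\chi)$. Partition the event $\{e\in\Pi\}$ into events $\{C=C_0,\ R=R_0\}$, and condition on one of them. Call an arc *free* if both its ends lie outside $C_0$ and it is not an arc of $R_0$.

The event $C=C_0$ depends only on arcs with tails in $C_0$, and it forces every open path to $t$ to avoid $C_0$. Given this event, $R=R_0$ says that $R_0$ is open and that no earlier path avoiding $C_0$ is open. The free arcs therefore have their original product law, conditioned on a decreasing event.

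Let $N_j(v,u)$ count the sequences $(f_1,\dots,f_j)$ of arcs that occur, in this order, on some simple open path of free arcs from $v$ to $u$. For $j=0$ it is the indicator that such a path exists. Each $N_j$ is increasing in the free arcs.

If $v\in D$, follow a simple open path from $v$ to $t$ until it first meets $R_0$, say at $u$ after $k$ steps. These $k$ arcs are free, so
$$w^{d(v)}\le w^{d(u)}(1+\epsilon)^k\le w^{d(u)}\sum_{j\ge0}\epsilon^jN_j(v,u).$$

An arc $f$ is open with probability at most $\lambda_f$. By the two inequalities above, the conditional mean of $\sum_f\lambda_fN_j(f^+,u)$ is at most
$$\sum_{f_0,\dots,f_j}\ \prod_{i=0}^{j}\lambda_{f_i}\Pr(f_i^+\leadsto f_{i+1}^-)\le\chi^{j+1}.$$
Here $f_1,\dots,f_j$ range over free arcs, $f_{j+1}^-$ stands for $u$, and the bound follows by summing over $f_0,f_1,\dots,f_j$ in turn. Hence the conditional mean of $F_eZ$ is at most
$$\sum_{u\in R_0}w^{d(u)-d(e^+)}\sum_{j\ge0}\epsilon^j\chi^{j+1}\le\frac{1+\epsilon}{\epsilon}\cdot2\chi=2\chi(1+2\chi).$$
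This proves (7). $\square$

**Proof of Proposition 3.4.** Let $\beta>2(1-\rho)/\rho$. We construct a network of exposure $\rho$ on which $Q_\beta$ takes a negative value. Put
$$\lambda_k(\tau)=\rho\,(1-\tau\rho^k/\beta)^{-\beta}.$$
The corresponding resistances are affine in $\tau$. At $\tau=0$, we have $(\log\lambda_k)'=\rho^k$ and $(\log\lambda_k)''=\rho^{2k}/\beta$.

Consider a tree with $n$ levels, directed toward its root. Each firm at level $1$ has one arc from $s$, of rate $\lambda_0$. For $k\ge1$, each firm at level $k+1$ has $\Delta$ suppliers at level $k$, each joined to it by an arc of rate $\lambda_k/\Delta$. The probabilities of compromise satisfy $p_1=1-\exp(-\lambda_0)$ and
$$p_{k+1}=1-\big[1-p_k(1-\exp(-\lambda_k/\Delta))\big]^\Delta.$$
As $\Delta\to\infty$, these maps converge locally uniformly on $\mathbb C^2$. So the $p_k$ and their derivatives in $\tau$ converge to those of the recursion
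$$p_0=1,\qquad p_{k+1}=1-\exp(-\lambda_kp_k).$$

We analyze this limit at $\tau=0$. Put
$$x_k=\rho p_k,\quad a_k=\frac{x_k}{\exp(x_k)-1},\quad z_k=(\log(\lambda_kp_k))',\quad\theta_k=(\log p_k)''.$$
As a function of $\log x$, the quantity $\log(1-\exp(-x))$ has first derivative $a_k$ and second derivative $a_k(1-x_k-a_k)$ at $x=x_k$. Also $a_k+x_k/2=(x_k/2)\coth(x_k/2)\ge1$. Therefore
$$z_{k+1}=\rho^{k+1}+a_kz_k,\qquad\theta_{k+1}\le a_k\Big(\theta_k+\frac{\rho^{2k}}\beta-\frac{x_kz_k^2}2\Big),$$
with $z_0=1$ and $\theta_0=0$.

Since $a_k=\rho p_k(1-p_{k+1})/p_{k+1}$, induction gives $z_k=\rho^k/p_k$. Thus $x_kz_k=\rho^{k+1}$. Let $M_k=1/(a_0\cdots a_{k-1})$, with $M_0=1$. The first recursion also gives $M_kz_k=\sum_{j\le k}M_j\rho^j$. Multiplying the second recursion by $M_{k+1}$ and summing over $k<n$ yields
$$M_n\theta_n\le\sum_{j<n}M_j\rho^{2j}\Big[\frac1\beta-\frac{\rho+\dots+\rho^{n-j}}2\Big].$$

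Because $x_k\le\rho^{k+1}$ and $a_k\ge1-x_k/2$, the $M_j$ are bounded. By dominated convergence, the right side tends to
$$\Big[\frac1\beta-\frac\rho{2(1-\rho)}\Big]\sum_{j\ge0}M_j\rho^{2j}<0.$$
So some finite tree has a root probability $p(\tau)$ with $(\log p)''(0)<0$.

Take two copies of this tree, and let the root of the first act as the source of the second. Use the parameter $\tau$ in the first copy and $-\tau$ in the second. The last root is compromised with probability $p(\tau)p(-\tau)$, whose second derivative at zero is $2p(0)^2(\log p)''(0)<0$. By Lemma 3.1, this is a negative value of $Q_\beta$. $\square$

## EC.2 Cost Sharing

Write $\partial_e=\partial/\partial y_e$ and $b_{ie}(y)=-L_i\partial_eP_i(y)\ge0$. Both results of §4 follow from an approximate form of the Lindahl argument.

**Lemma EC.1.** *Suppose every $P_i$ is convex. Let $Y=[\delta,1]^A$ with $0\le\delta<1$, and let $y\in Y$ and $\tau\ge0$. Suppose numbers $\hat b_{ie}\ge0$, with sums $\hat b_e=\sum_i\hat b_{ie}$, satisfy for every $e$*
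$$\sum_i|\hat b_{ie}-b_{ie}(y)|\le\tau,\qquad(\xi_e-\hat b_e)(y'_e-y_e)\ge-\tau\quad\text{for all }y'\in Y.$$
*Let $\sigma_{ie}=\hat b_{ie}/\hat b_e$, choosing arbitrary shares if $\hat b_e=0$, and let $\phi_i=L_iP_i(y)+\sum_e\sigma_{ie}\xi_ey_e$. Then for all $S\subseteq N$ and $y'\in Y$,*
$$\phi(S)\le\sum_e\xi_ey'_e+\sum_{i\in S}L_iP_i(y')+2m\tau.$$

**Proof.** Let $\sigma_e=\sum_{i\in S}\sigma_{ie}\in[0,1]$. By convexity and the first hypothesis,
$$\sum_{i\in S}L_iP_i(y')\ge\sum_{i\in S}L_iP_i(y)-\sum_e\sigma_e\hat b_e(y_e'-y_e)-m\tau.$$
By the second hypothesis,
$$\xi_ey_e'-\sigma_e\hat b_e(y_e'-y_e)\ge\sigma_e\big[\xi_ey_e+(\xi_e-\hat b_e)(y_e'-y_e)\big]\ge\sigma_e\xi_ey_e-\tau.$$
Sum over $e$ and combine the two bounds. $\square$

**Proof of Theorem 4.1.** Apply Lemma EC.1 with $y=y^*$, $\delta=\tau=0$ and $\hat b_{ie}=b_{ie}(y^*)$. Its hypotheses are the first-order conditions for minimizing $U$. If $y_e^*>0$, these conditions give $\hat b_e\ge\xi_e>0$. By Lemma 3.1, $b_{ie}=L_i\pi_{ie}|\lambda_e'(y_e^*)|$, so the resulting allocation is (4). It satisfies $\phi(N)=U(y^*)=c(N)$. Taking $y'$ to be an optimal strategy for $S$ gives $\phi(S)\le c(S)$. $\square$

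**Proof of Theorem 4.2.** We use Theorem 1 of Feng, Fu and Guo (2026). Given a directed graph whose arcs are open independently with rational probabilities, it estimates the probability of an open path between two given nodes within a factor $1\pm\zeta$. It succeeds with probability at least $3/4$ and runs in time polynomial in the input length and $1/\zeta$.

Each $P_i$ is affine, with nonnegative coefficients, in each open probability $1-\exp(-\lambda_e)$. Rounding these probabilities by factors $1\pm\zeta$ thus changes $P_i$ by a factor within $(1\pm\zeta)^m$. So we can estimate $P_i(y)$ to any inverse-polynomial relative error. By taking medians of repeated runs, we ensure that all of the polynomially many estimates below are accurate with probability at least $3/4$. We argue on that event.

*Scaling.* If no firm with $L_i>0$ is reachable from $s$ in the network, return $y=0$. Otherwise $2^{-k}\le c(N)\le2^k$ for an integer $k$ polynomial in the input length.

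For $V=2^{-k},\dots,2^k$, let $y_e^V=\min(1,V/\xi_e)$. For the least $V\ge c(N)$ we have $y^V\ge y^*$, and hence $U(y^V)\le(2m+1)c(N)$. Estimate each $U(y^V)$ within a factor of two, and take four times the least estimate as the unit of money. Then
$$\frac1{24m}\le c(N)\le\frac12.$$

Cap the spending on each arc at one unit, and rescale $y_e$ and $\alpha_e$ so that $\xi_e\le1$ and efforts again range over $[0,1]$. This does not change $c(S)$ when $c(S)\le1$. The constraints for all other coalitions will follow from $\phi\ge0$ and $\phi(N)\le2c(N)\le1$. We now have $U(\mathbf 1)\le m+1$.

*Derivative estimates.* Let $\delta$ be the reciprocal of an integer greater than one, let $\mu$ divide $\delta$, and put $Y=[\delta,1]^A$. On $Y$,
$$|\lambda_e'|\le\beta\lambda_e/\delta,\qquad|\lambda_e''|\le\beta(\beta+1)\lambda_e/\delta^2.$$
The affine form of $P_i$ and the inequality $\max(\lambda,\lambda^2)\le\exp(\lambda)-1$ give $\lambda_e^j\,|\partial^jP_i/\partial\lambda_e^j|\le P_i$ for $j=1,2$. Thus
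$$|\partial_eP_i|\le\beta\delta^{-1}P_i,\qquad|\partial_e^2P_i|\le(2\beta^2+\beta)\delta^{-2}P_i.$$
In particular, a coordinate step of length $\mu$ within $Y$ changes $P_i$ by a factor of at most $\exp(\beta)$.

Let $y$ be a point of the $\mu$-grid in $Y$ with $U(y)\le m+1$. Estimate $b_{ie}(y)$ by a one-sided difference quotient with step $\mu$, using values of $P_i$ with relative error $\mu^2$. Replace negative estimates by zero, and call the results $\hat b_{ie}$. Put $\tau=C_\beta m\mu/\delta^2$, for a sufficiently large constant $C_\beta$. The bounds above give
$$\sum_i|\hat b_{ie}-b_{ie}(y)|\le\tau/4.$$
They also give $\mu|\partial_e^2U|\le\tau/2$ along each coordinate step from $y$.

*Local search.* Start at $y=\mathbf 1$. As long as possible, make one of the following moves and recompute $\hat b$:

- raise $y_e$ by $\mu$, if $y_e<1$ and $\xi_e-\hat b_e<-\tau$;
- lower $y_e$ by $\mu$, if $y_e>\delta$ and $\xi_e-\hat b_e>\tau$.

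Each move lowers $U$ by at least $\mu\tau/2$. So there are at most $2(m+1)/(\mu\tau)$ moves, and the algorithm enforces this limit. When no move is available, the hypotheses of Lemma EC.1 hold.

Raising all efforts of a coalition's optimal strategy to at least $\delta$ costs at most $m\delta$ and increases no risk. Lemma EC.1 therefore gives $\phi(S)\le c(S)+m\delta+2m\tau$. Choose first $\delta$ and then $\mu$, both inverse polynomial in $m/\varepsilon$, so that $m\delta+2m\tau\le\varepsilon/(24m)$. $\square$

## EC.3 Instability and Intractability

In this section, unprotectable arcs have zero effort and are omitted from strategy vectors.

**Proof of Lemma 5.1.** Since $\beta>\beta^*(\rho)$, there are a network, a firm $t$ and a resistance vector at which the Hessian $H$ of $p(r)=P_t$ has a negative least eigenvalue $-\nu$. By continuity, we may assume that the exposure there is strictly below $\rho$.

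*Step 1: a direction of nonconvexity.* Choose an eigenvector $v$ for $-\nu$ with minimal support $T$. Make all arcs outside $T$ unprotectable, and restrict $p$ and $H$ to the coordinates in $T$.

The least eigenvalue is still $-\nu$, and it is now simple. Otherwise some eigenvector of the restriction would have smaller support. Extended by zeros, it would minimize the Rayleigh quotient of the original matrix, contradicting the choice of $v$.

Also $\partial p/\partial r_e<0$ for each $e\in T$. Indeed, every configuration has positive probability, so a zero derivative would mean that $e$ is never pivotal. Then $p$ would not depend on $r_e$, row $e$ of $H$ would vanish, and $v_e$ would be zero.

For a symmetric matrix $M$ and a vector $x$ with no zero entries, define
$$W(M,x)=\operatorname{diag}\big(-(Mx)_e/x_e\big),\qquad\text{so that}\quad(M+W(M,x))\,x=0.$$
The matrix $W(H,v)=\nu I$ has positive diagonal, and $H+W(H,v)$ is positive definite on $v^\perp$. Both properties survive small changes of $v$. After such a change, and a change of sign if needed, we may assume that $\nabla p\cdot v<0$.

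*Step 2: an upstream firm.* Replace the source by a new firm $u$, whose only incoming arc is $o=(s,u)$, with rate $\rho/2$. Then $P_t=q(r_o)\,p(r)$, where $q(r_o)=1-\exp(-r_o^{-\beta})$ and $q'<0$.

Let $r^*$ be the resulting base point, with coordinates in $\{o\}\cup T$, and let $\tilde H$ be the Hessian of $P_t$ there. Put $\tilde v=(-\epsilon,v)$ and $\tilde W=W(\tilde H,\tilde v)$. As $\epsilon\downarrow0$,
$$\tilde W_e\to q\,W(H,v)_e\quad(e\in T),\qquad\tilde W_o=\frac{q'\,\nabla p\cdot v}{\epsilon}-q''p\to+\infty.$$

The block of $\tilde H$ indexed by $T$ is $qH$. Hence, for small $\epsilon$, the diagonal of $\tilde W$ is positive and $\tilde H+\tilde W$ is positive definite on the hyperplane $\mathbb R\oplus v^\perp$. This matrix annihilates $\tilde v$, which lies outside the hyperplane. It is therefore positive semidefinite with kernel $\mathbb R\tilde v$. Fix such an $\epsilon$, small enough that also $\nabla P_t(r^*)\cdot\tilde v<0$.

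*Step 3: two optimal corners.* For $z\in[0,1]^{\{o\}\cup T}$, let $r(z)=r^*+\delta\,(\tilde v\circ z)$, where $\circ$ is the entrywise product. Define
$$\Phi_\delta(z)=\frac{P_t(r(z))-P_t(r^*)-\nabla P_t(r^*)\cdot(r(z)-r^*)}{\delta^2}+\frac12\sum_e\tilde W_e\tilde v_e^2z_e.$$
As $\delta\downarrow0$, $\Phi_\delta$ and its gradient converge uniformly to
$$\Phi(z)=\frac12(\tilde v\circ z)^{\mathsf T}(\tilde H+\tilde W)(\tilde v\circ z)+\frac12\sum_e\tilde W_e\tilde v_e^2\,z_e(1-z_e)$$
and its gradient. Both terms of $\Phi$ are nonnegative, and they vanish together only at $z=\mathbf 0$ and $z=\mathbf 1$. At these two corners, the inward derivative in coordinate $e$ is $\tilde W_e\tilde v_e^2/2>0$.

Let $\Psi_\delta(z)=\Phi_\delta(z)-\Phi_\delta(\mathbf 1)\,z_o$. This function vanishes at both corners and converges to $\Phi$ in the same sense. For small $\delta$, its inward derivatives are bounded below by a positive constant on fixed neighborhoods of the two corners. Outside these neighborhoods, its values are bounded below by a positive constant. So $\Psi_\delta(z)$ is at least a positive multiple of the distance from $z$ to $\{\mathbf 0,\mathbf 1\}$.

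*Step 4: efforts and prices.* Put $y_e=z_e$ if $\tilde v_e>0$, and $y_e=1-z_e$ otherwise. For small $\delta$, each $r_e$ is a positive, increasing, affine function of $y_e$. The rates thus have the form (1), and the exposure is below $\rho$. Moreover,
$$\delta^2\Psi_\delta=P_t+\sum_e\xi_ey_e+\text{constant},\qquad\xi_e=\delta\,\Big|\tilde v_e\frac{\partial P_t}{\partial r_e}(r^*)\Big|+O(\delta^2)>0.$$

Use these prices, with $L_t=1$ and all other losses zero. Let $y^0$ and $y^1$ correspond to $z=\mathbf 0$ and $z=\mathbf 1$. Then (S1) follows from Step 3, (S2) from $\tilde v_o<0$, and (S3) from $\nabla P_t(r^*)\cdot\tilde v<0$, all for small $\delta$. $\square$

**Proof of Lemma 5.2.** Let $\Gamma=(V,E)$ be a graph of maximum degree at most three, without isolated vertices, and with its edges oriented arbitrarily. Take a copy of the switch for each $k\in V$, with distinguished firms $u_k$ and $t_k$. The copies share only $s$.

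For each $(k,l)\in E$, add a firm $w_{kl}$ with loss $\eta>0$. Give it unprotectable arcs of rate $\rho/2$ from $t_k$ and from $u_l$. The exposure is still at most $\rho$. With $q=1-\exp(-\rho/2)$, independence of the copies gives
$$P_{w_{kl}}=qP_{t_k}+qP_{u_l}-q^2P_{t_k}P_{u_l}.$$

Suppose each copy $k$ is in a state $z_k\in\{0,1\}$. By (S2) and (S3), $P_{t_k}=a-a'z_k$ and $P_{u_l}=b+b'z_l$, for constants with $a',b'>0$. Since $2z_kz_l=z_k+z_l-\mathbf 1\{z_k\ne z_l\}$, there are constants $g_0,g_1,g_2$ with
$$P_{w_{kl}}=g_0+g_1z_k+g_2z_l-J\,\mathbf 1\{z_k\ne z_l\},\qquad J=q^2a'b'/2>0. \tag{11}$$

Let $\kappa_k=g_1\operatorname{outdeg}(k)+g_2\operatorname{indeg}(k)$, and add $\eta\kappa_k$ to the price of arc $o$ in copy $k$. The effort on this arc is $1-z_k$, so the adjustment cancels the linear terms of (11). The total cost of the state vector $z$ is then
$$U_0-\eta J\operatorname{cut}(z),\qquad U_0=|V|U_*+\eta|E|(g_0+g_1+g_2),$$
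where $\operatorname{cut}(z)$ counts the edges whose ends are in different states.

For an arbitrary strategy, the total cost is the sum of the original switch costs plus $\eta$ times a remainder. Because degrees are bounded, the remainder is Lipschitz in each copy's strategy, with a constant $\Lambda$ independent of $\Gamma$. Fix $\eta$, independently of $\Gamma$, so that $\eta\Lambda\le\gamma$ and all prices stay positive. By (S1), moving each copy in turn to its nearest state does not increase the cost. Hence
$$c(N)=U_0-\eta J\operatorname{maxcut}(\Gamma). \tag{12}$$

*Empty core.* Let $\Gamma$ be the directed triangle, with indices modulo three. By (12), $c(N)=U_0-2\eta J$. Let $S_k$ consist of copies $k$ and $k+1$, together with $w_{k,k+1}$ and $w_{k+1,k+2}$. Every firm lies in exactly two of these three coalitions.

Let $S_k$ put copy $k$ in state $1$ and copy $k+1$ in state $0$. Copy $k+2$ exerts no effort, so by (S2) the firm $u_{k+2}$ has the same risk as in state $1$. Thus (11) applies to $w_{k,k+1}$ with states $(1,0)$, and to $w_{k+1,k+2}$ with states $(0,1)$. It follows that
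$$c(S_k)\le2U_*+\eta(g_1+g_2)+\eta(2g_0+g_1+g_2-2J)=\tfrac23U_0-2\eta J.$$
A core allocation would give
$$2U_0-4\eta J=2c(N)=\sum_k\phi(S_k)\le2U_0-6\eta J,$$
a contradiction.

*Hardness.* For some constant $\zeta_0>0$, it is NP-hard to find a cut of size at least $(1-\zeta_0)\operatorname{maxcut}(\Gamma)$ in graphs of maximum degree three (Alimonti and Kann 2000).

Our instances have size $O(|E|)$ and use a fixed finite set of numerical parameters. Replace these parameters by nearby rationals, rounding baseline rates down. Each firm's risk depends on a bounded number of arcs, so this changes the cost of every strategy by at most $\zeta|E|$, where $\zeta>0$ is as small as we wish.

We have $U_0=O(|E|)$. By (12), rounding a $(1+\varepsilon_0)$-optimal strategy to the nearest states yields a cut of size at least
$$\operatorname{maxcut}(\Gamma)-O\big((\varepsilon_0+\zeta)|E|\big).$$
Since $\operatorname{maxcut}(\Gamma)\ge|E|/2$, this is at least $(1-\zeta_0)\operatorname{maxcut}(\Gamma)$ when $\varepsilon_0$ and $\zeta$ are small enough constants. $\square$

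**Proof of Proposition 5.3.** The proof of Lemma 5.2 uses only (S1)–(S3) and the availability of unprotectable arcs. Here an arc can be made unprotectable in effect by pricing it above twice the sum of all losses. No coalition's optimal strategy protects such an arc, and neither does any strategy of cost at most $2c(N)$. It therefore suffices to exhibit an acyclic switch.

Take firms $u',u,t$ and arcs $(s,u')$, $(u',u)$, $o=(s,u)$ and $(u,t)$, each of rate $\rho/2$. The first two arcs are unprotectable, $L_t=1$, and the other losses are zero. With $(u,t)$ unprotected, let $p_0$ and $p_1$ be the values of $P_t$ when $o$ is protected and unprotected, respectively. Then $0<p_0<p_1$.

Price $o$ at $(p_1-p_0)/2$ and $(u,t)$ at $(p_1+p_0)/2$. Protecting exactly one of these two arcs gives total cost $(p_0+p_1)/2$. Protecting both or neither gives $p_1$, which is larger. Let state $0$ protect $o$ and state $1$ protect $(u,t)$. Then (S1)–(S3) hold. $\square$

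**Proof of Theorem 2.1.** For $\rho<1$, the lower bound on $\beta^*$ follows from Lemma 3.1 and Theorem 3.2(i), and the upper bound is Proposition 3.4. By its definition, $\beta^*$ is nonincreasing. Letting $\rho\uparrow1$ in the upper bound shows that it vanishes for $\rho\ge1$.

Suppose $\beta\le\beta^*(\rho)$. Every strategy gives rates of exposure at most $\rho$, and resistances are affine in efforts. So every $P_i$ is convex by Lemma 3.1, and Theorems 4.1 and 4.2 give (i).

Suppose $\beta>\beta^*(\rho)$. Lemmas 5.1 and 5.2 give the hardness claim and an instance with an empty core. By Theorem 4.1, some $P_i$ in that instance is nonconvex. This proves (ii). $\square$
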